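# Distance and Dimension of Quasi-Cyclic LDPC Codes from a Fixed Protograph with Redundant Checks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a protograph has more variable nodes than check nodes, permanent bounds [1][2] limit the minimum distance of its quasi-cyclic (QC) expansions to a constant. We study what a fixed protograph can achieve without that condition. First, we construct binary cyclic codes, defined by one trinomial and one pentanomial, whose distance is linear in the block length $n$ and whose dimension is $n^c$ for a small constant $c>0$. With a larger fixed protograph and a smaller $c$, the relative distance can be made arbitrarily close to 1/2. Second, for every $\varepsilon>0$ we give a fixed protograph whose cyclic expansions reach dimension and distance $n^{1-\varepsilon}$ simultaneously. The rates of these codes tend to zero, and we prove that this is unavoidable. For QC codes of bounded index and check weight, with any number of checks, the distance is at most a fixed polynomial in the inverse of the rate.**

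## I. Introduction

Random expansions of a well designed protograph give Low Density Parity Check (LDPC) codes whose minimum distance grows linearly with block length [3]. Expansions by circulants behave very differently. MacKay and Davey [4] and Smarandache and Vontobel [2] bounded their distance by sums of permanents that do not depend on the circulant size. Butler and Siegel [1] extended these bounds to punctured codes, and concluded that the standardized AR4JA codes do not inherit the linear distance of their ensemble. For all-one protomatrices the bound is known to be attained [5]. Linear distance can be recovered by letting the protograph grow logarithmically with the block length [6].

The permanent bounds need a set of columns that outnumbers the rows it meets. They say nothing about a code whose dimension comes from dependencies among its checks. This leaves open whether a fixed protograph and cyclic symmetry are themselves an obstacle to large distance.

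Earlier work on this question leaves a wide gap. Cyclic codes with bounded check weight cannot have both constant rate and linear distance [7], and related impossibility results hold for groups of bounded derived length [8]. Suitable non-abelian symmetry does allow both [9]. The cyclic examples with bounded check weight and linear distance that we know of, such as simplex codes, have polylogarithmic dimension. For affine-invariant codes this is forced [10]. Yoshida's fractal codes [11] have polynomial dimension and almost linear distance. However, they have open boundaries, and they are linear over a prime field that must grow as the distance exponent approaches one.

We show that a fixed protograph can do much better. Section III constructs binary cyclic codes with checks of weights 3 and 5, linear distance, and dimension $n^c$ for a small $c>0$. Section IV reaches dimension and distance $n^{1-\varepsilon}$ together, with check weights depending on $\varepsilon$. Section V extends the permanent bound to any number of redundant checks, at the cost of a factor polynomial in the inverse rate. Thus a polynomial loss in rate is necessary for polynomial distance, and an arbitrarily small power suffices for almost linear distance. Our results are asymptotic, and the constants are far from practical.

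## II. Protographs & QC Expansion

We write $[s]=\{0,1,\ldots,s-1\}$. Intervals such as $[-B,B]$ are intervals of integers. The *weight* of a polynomial is its number of nonzero terms.

A protograph is described by a $J\times L$ *protomatrix* $\mathbf A$ of nonnegative integers. A *QC expansion* with circulant size $N$ is a matrix $\mathbf H(x)$ over $\mathbb F_2[x]/\langle x^N-1\rangle$ whose entries have the weights prescribed by $\mathbf A$. It defines the code
$$\mathcal C=\{\mathbf c(x):\mathbf H(x)\mathbf c(x)^T=\mathbf 0^T\},$$
of *index* $L$, length $n=LN$, dimension $k$ and minimum distance $d$. If $L=1$ the code is cyclic. If $J<L$ and all row sums of $\mathbf A$ are at most $w$, the permanent bound gives $d\le w^J$.

Both of our constructions rely on a source of free redundancy. In characteristic two,
$$\Big(\sum_u h_ux^u\Big)^{2^i}=\sum_u h_u^{2^i}x^{2^iu}. \tag{1}$$
Hence one sparse check on a cyclic code implies an equally sparse check at every scale $2^i$. This is the familiar self-similarity of linear cellular automata [11][12].

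It is convenient to work over a fixed extension field and return to binary codes by cyclic concatenation, as in [13]. Let $P$ be odd, and let $\theta$ be a primitive $P$th root of unity over $\mathbb F_2$. Let $\mu(z)$ be its minimal polynomial and $F=\mathbb F_2(\theta)$. Denote by $d_P$ the minimum distance of the irreducible cyclic code
$$\mathcal I_P=\{u\in\mathbb F_2[z]/\langle z^P-1\rangle:\mu u=0\}.$$

**Lemma 1.** *Let $N$ be coprime to $P$, and let $h\in\mathbb F_2[z,x]/\langle z^P-1,x^N-1\rangle$. Suppose that*
$$\mathcal C_F=\{v\in F[x]/\langle x^N-1\rangle:h(\theta,x)v=0\}$$
*has dimension $k_F$ and distance $d_F$. Then the checks $\mu$ and $h$ define a binary cyclic code of length $PN$ with protomatrix $[\mathrm{wt}(\mu),\mathrm{wt}(h)]^T$. Its dimension is $k_F\deg\mu$ and its distance is at least $d_Pd_F$.*

*Proof:* The group $\mathbb Z_P\times\mathbb Z_N$ is cyclic. The check $\mu$ says that the coefficient of each power of $x$ lies in $\mathcal I_P$. Since $z^P-1$ is squarefree, evaluation at $\theta$ is an isomorphism of $\mathbb F_2[z]$-modules from $\mathcal I_P$ to $F$. It maps the binary code bijectively onto $\mathcal C_F$, and each nonzero symbol comes from at least $d_P$ nonzero bits. ■

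## III. Linear Distance From Two Sparse Checks

The codewords in this section are the space-time histories of a linear cellular automaton on a cycle. By (1), the automaton can jump ahead in many ways at each spatial scale. We show that most jumps enlarge a support that is not already nearly full. The history is periodic, so this cannot happen often.

Call $P$ *suitable* if 2 has order $2r$ modulo $P$, where $r\ge9$ is odd and $2^r\equiv-1\pmod P$. Two families of examples are $P=3r$ with $r$ a power of 3, and $P=2^r+1$. Fix a suitable $P$. For a prime $s>P$, put
$$q=2^s,\qquad M=(q+1)/3,\qquad T=q^r-1 .$$

Since $9\nmid q+1$, the number 2 has order $2s$ modulo every prime factor of $M$. Each such prime is therefore congruent to 1 modulo $2s$, and $M$ is coprime to $P$. Both $P$ and $M$ divide $q^r+1$, so both are coprime to $T$.

We first choose the shifts. The following lemma is in the spirit of the Alon–Roichman theorem [14], with only two random generators. Its proof uses Rudin's Riesz product argument.

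**Lemma 2.** *For every sufficiently large prime $s$ there are $a,b\in\mathbb Z_M$ such that $\mathcal S=\{\pm a,\pm b\}$ satisfies*
$$\frac1s\sum_{i\in[s]}\frac{|Y+2^i\mathcal S|}{|Y|}\ \ge\ 1+\frac1{50}\Big(1-\frac{|Y|}{M}\Big) \tag{2}$$
*for every nonempty $Y\subseteq\mathbb Z_M$.*

*Proof:* Choose $a,b$ independently and uniformly, and let
$$\psi(\xi)=\cos(2\pi\xi a/M)+\cos(2\pi\xi b/M).$$
For $\xi\ne0$ of additive order $m$, put $\ell=\lfloor\log_2m\rfloor$ and $Z(\xi)=\sum_{i\in[\ell]}\psi(2^i\xi)$.

For $|y|\le1$ we have $e^{2y}\le\cosh2+y\sinh2$. No nonempty signed sum of distinct powers $2^i$, $i\in[\ell]$, is divisible by $m$. On expanding the product, it follows that
$$\mathbb E\prod_{i\in[\ell]}\big(\cosh 2+\sinh 2\,\cos(2\pi2^i\xi a/M)\big)=(\cosh2)^\ell,$$
and the same holds for $b$. Since $e^{-1.96}\cosh2<2^{-0.9}$, Markov's inequality applied to $e^{2Z(\xi)}$ gives
$$\Pr[Z(\xi)>1.96\,\ell]\le 2^{-1.8\ell}\le4m^{-1.8}.$$

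At most $m$ elements have order $m$. The probability that some $\xi\neq0$ violates $Z(\xi)\le1.96\,\ell$ is thus at most
$$4\sum_{m\mid M,\ m>1}m^{-0.8}\le4\Big(\prod_{p\mid M}(1-p^{-0.8})^{-1}-1\Big).$$
There are fewer than $s$ primes $p\mid M$, and the $j$th exceeds $2sj$. Hence $\sum_{p\mid M}p^{-0.8}\le5(2s)^{-0.8}s^{0.2}$, and the probability tends to zero. Fix $a,b$ for which there is no violation.

The sequence $\psi(2^i\xi)$ has period $s$, because $2^s\equiv-1\pmod M$. Averaging the bound on $Z(2^j\xi)$ over $j\in[s]$ therefore gives
$$\frac1{2s}\sum_{i\in[s]}\psi(2^{i+1}\xi)\le1-\frac1{50}\qquad(\xi\ne0). \tag{3}$$

Let $\widehat Y$ be the Fourier transform of the indicator of $Y$. By Parseval's identity,
$$|(Y+u)\setminus Y|=\frac1M\sum_{\xi\ne0}|\widehat Y(\xi)|^2\big(1-\cos(2\pi\xi u/M)\big),$$
and $\frac1M\sum_{\xi\neq0}|\widehat Y(\xi)|^2=|Y|(1-|Y|/M)$. Also,
$$|Y+2^i\mathcal S|\ge|Y|+|(Y+u)\setminus Y|\qquad\text{for }u\in\{2^{i+1}a,\,2^{i+1}b\}.$$
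Averaging over $i$ and $u$ and using (3) proves (2). ■

With these shifts, define
$$f(z,x)=zx^a+z^{-1}x^{-a}+z^2x^b+z^{-2}x^{-b},\qquad h=1+y\,f(z,x), \tag{4}$$
where $z^P=x^M=y^T=1$. The polynomial $h$ has weight 5. We apply Lemma 1 with $\mathbb Z_N=\mathbb Z_M\times\mathbb Z_T$.

Put $g(x)=f(\theta,x)$. A word of $\mathcal C_F$ is a sequence $(v_t)_{t\in\mathbb Z_T}$ in $F[x]/\langle x^M-1\rangle$ with
$$v_{t+1}=g\,v_t. \tag{5}$$

**Lemma 3.** *Let $\mathcal S$ satisfy (2). Put $K=\lfloor r^{1/3}\rfloor$ and*
$$\epsilon_r=300\,\big(\ln(2K+2)+3\big)/K .$$
*Then every nonzero word of $\mathcal C_F$ has at least $(1-\epsilon_r)MT$ nonzero symbols.*

*Proof:* Let $Y_t\subseteq\mathbb Z_M$ be the support of $v_t$. If one $v_t$ were zero, all would be, so every $Y_t$ is nonempty. Define
$$\beta(t,i)=|Y_t+2^i\mathcal S|/|Y_t|,\qquad 1\le\beta(t,i)\le4 .$$
We proceed in three steps.

Step 1: One jump. For $i\in[s]$ and $l\in[r]$, let $\sigma(i,l)=2^{i+2sl}$. Then $\sigma(i,l)\equiv2^i\pmod M$. For fixed $i$, the $r$ elements $\theta^{\sigma(i,l)}$ are distinct, because $s$ is coprime to $r$.

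Write $\omega=\theta^{\sigma(i,l)}$. By (1) and (5), the symbol of $v_{t+\sigma(i,l)}$ at position $u$ is
$$\omega\,v_t(u-2^ia)+\omega^{-1}v_t(u+2^ia)+\omega^2v_t(u-2^ib)+\omega^{-2}v_t(u+2^ib).$$
This is zero when $u\notin Y_t+2^i\mathcal S$. For $u\in Y_t+2^i\mathcal S$ it is a nonzero Laurent polynomial in $\omega$, which vanishes for at most four values of $l$.

So for uniform $l$, the expected fraction of $Y_t+2^i\mathcal S$ missing from $Y_{t+\sigma(i,l)}$ is at most $4/r$. By Markov's inequality,
$$|Y_{t+\sigma(i,l)}|\ge(1-1/K)\,\beta(t,i)\,|Y_t| \tag{6}$$
except with probability at most $4K/r$.

Step 2: $K$ jumps at one scale. Choose $t_0\in\mathbb Z_T$, $i\in[s]$ and $l_0,\ldots,l_{K-1}\in[r]$ independently and uniformly. Put $t_{j+1}=t_j+\sigma(i,l_j)$. Each pair $(t_j,i)$ is uniform and independent of $l_j$. Thus all $K$ jumps satisfy (6), except with probability at most $4K^2/r\le4/K$.

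On the other hand, $Y_{t_K}$ lies in $Y_{t_0}+2^i(\mathcal S+\cdots+\mathcal S)$, with $K$ summands. That $K$-fold sum has at most $(K+1)^2$ elements, so $|Y_{t_K}|\le(K+1)^2|Y_{t_0}|$. Since $(1-1/K)^K\ge1/4$, whenever all jumps satisfy (6) we have
$$\sum_{j\in[K]}\ln\beta(t_j,i)\le2\ln(2K+2).$$
In every case this sum is at most $K\ln4$. Taking expectations,
$$\mathbb E_{t,i}\ln\beta(t,i)\le\frac{2\ln(2K+2)+6}{K}.$$

Step 3: Expansion. We have $\beta-1\le3\ln\beta$ for $1\le\beta\le4$. Applying (2) to every $Y_t$ gives
$$\mathbb E_t\big(1-|Y_t|/M\big)\le50\,\mathbb E_{t,i}\big(\beta(t,i)-1\big)\le\epsilon_r .$$
This is the claim. ■

**Theorem 1.** *Let $P$ be suitable. For every sufficiently large prime $s$, the protomatrix $[\mathrm{wt}(\mu),5]^T$ has a binary cyclic expansion of length $n=PMT$ with*
$$k\ge n^{1/(r+2)},\qquad d\ge(1-\epsilon_r)\,\frac{d_P}{P}\,n. \tag{7}$$
*In particular:*

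*(a) There are $c,\delta>0$ such that the protomatrix $[3,5]^T$ has cyclic expansions of unbounded length with $k\ge n^c$ and $d\ge\delta n$.*

*(b) For every $\varepsilon>0$ there are $w$ and $c>0$ such that $[w,5]^T$ has cyclic expansions of unbounded length with $k\ge n^c$ and $d\ge(\frac12-\varepsilon)n$.*

*Proof:* The bound on $d$ follows from Lemmas 1–3.

For the dimension, raising to the power $q^r$ inverts both $\theta$ and $x$, and so fixes $g$. Thus $g^{T+1}=g$, and every $v_0$ in the ideal $\langle g\rangle$ starts a solution of (5) with period $T$. The dimension of this ideal is the number of $M$th roots of unity $\alpha$ with $f(\theta,\alpha)\ne0$.

By squaring, that number is the same for all $2r$ conjugates of $\theta$. For each $\alpha$, at most four conjugates are roots of $f(z,\alpha)$. Therefore
$$k=2r\,k_F\ge(2r-4)M>q,$$
while $n<q^{r+2}$. This proves (7).

Note that $\epsilon_r\to0$ as $r\to\infty$. For (a), take $P=3r$ with $r$ a power of 3 and $\epsilon_r\le1/2$. Then $\mu=1+z^{P/3}+z^{2P/3}$.

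For (b), take $P=2^r+1$ with $r$ large and odd. Lachaud and Wolfmann [15] showed that every nonzero weight of the irreducible binary cyclic code of length $2^r+1$ and dimension $2r$ lies within $2^{r/2}$ of $P/2$. Hence $d_P/P\to1/2$. ■

The proof of Lemma 2 shows that almost all pairs $(a,b)$ work. The constant $1/2$ in (b) cannot be improved, by the Plotkin bound. We have not optimized $c$, and the distance bound in (7) is nontrivial only for $r>10^{10}$.

The two checks in (a) can also be merged. There $e=z^{P/3}+z^{2P/3}=1+\mu$ is an idempotent with $\mu e=0$. So the single check $1+y\,e\,f$ defines the same code, and (a) holds for the $1\times1$ protomatrix $[9]$.

## IV. Almost Linear Dimension and Distance

To raise the dimension we use one check in many variables, with generic coefficients. The main task is local: we show that a nonzero symbol forces a nearly full box of nonzero symbols around it. Equation (1) then repeats this at every scale.

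Throughout this section $m\ge2$, $B=2^\ell$ with $\ell\geq1$, and $\mathcal G=[-B,B]^m$. We take an indeterminate $c_g$ for each $g\in\mathcal G$, and put $c_g=0$ for $g\notin\mathcal G$.

For finite sets $U,Z\subset\mathbb Z^m$, consider the matrix $[c_{y-u}]$ with rows $u\in Z$ and columns $y\in U$. A list $g_1,g_2,\ldots$ in $\mathcal G$ defines a *greedy matching*. At step $j$, each unmatched column $y$ is matched to the row $y-g_j$, provided that this row is in $Z$ and is still unmatched. The next observation is the unique-monomial device used in proving Snevily's conjecture [16].

**Lemma 4.** *If the greedy matching covers every column, then some $|U|\times|U|$ minor is a nonzero polynomial over $\mathbb F_2$.*

*Proof:* A repeated shift matches nothing new, so assume that the $g_j$ are distinct. Keep only the matched rows. The greedy matching uses every entry $c_{g_1}$ of this square submatrix. Any other term of the determinant with the same monomial must use all those entries too.

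Delete their rows and columns, and repeat the argument with $g_2,g_3,\ldots$. The monomial of the greedy matching thus occurs exactly once. ■

Put
$$Q=(2\ell+2)^m,\qquad\tau=m\ell+1,\qquad D=\frac{B^m}{4\tau Q^2}.$$

**Lemma 5.** *There is a nonzero polynomial $\Delta\in\mathbb F_2[c_g:g\in\mathcal G]$ with the following property. Let the $c_g$ take values in a field of characteristic two, with $\Delta(c)\ne0$. Let $V$ be a function from $\mathbb Z^m$ to that field, with $V(0)\ne0$ and*
$$\sum_{g\in\mathcal G}c_gV(u+g)=0\qquad\text{for all }u\in\mathbb Z^m. \tag{8}$$
*Then $V$ is nonzero at $D$ or more points of $[-4B,4B]^m$.*

*Proof:* Fix $Y\subseteq[-4B,4B]^m$ with $0\in Y$ and $|Y|<D$. For $p\in[-2B,2B]^m$, put
$$Z=p+\mathcal G,\qquad U=Y\cap\big(p+[-2B,2B]^m\big).$$
Then $0\in U$. If $Y$ is the support of $V$ in $[-4B,4B]^m$, the equations (8) with $u\in Z$ involve no nonzero values outside $U$.

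It suffices to find $p$ and a greedy matching that covers $U$. Lemma 4 then gives a nonzero minor $\Delta_Y$, and $\Delta_Y(c)\ne0$ would force $V(0)=0$. We take $\Delta$ to be the product of the finitely many $\Delta_Y$.

An *end interval* is a subinterval of $[-B,B]$ that contains an endpoint. Let $\mathcal B$ consist of the products of $m$ end intervals with lengths in $\{1,2,4,\ldots,B\}$, so that $|\mathcal B|=Q$. For $R\in\mathcal B$, form $R^+\subseteq\mathcal G$ by tripling the length of each interval from its endpoint and truncating to $[-B,B]$. Then $|R^+|\le3^m|R|$.

Every $y\in[-2B,2B]^m$ has a box $R\in\mathcal B$ with $y-R\subseteq R^+$. To see this, consider a coordinate $y_j\ge0$, the other case being symmetric. Put $\lambda=2B+1-y_j$, and let $\lambda'$ be the largest power of two not exceeding $\min(\lambda,B)$. Then $\lambda\le3\lambda'$ and
$$y_j-[B+1-\lambda',B]\subseteq[B+1-\lambda,B].$$

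Now choose $p$ uniformly. Independently, form a list of $\tau Q$ shifts $g_j$ by drawing $\tau$ independent uniform elements from each $R\in\mathcal B$. Let
$$X_R=\sum_j\big|(p+R^++g_j)\cap Y\big| .$$
Averaging over $p$ gives
$$\mathbb E X_R\le\frac{\tau Q\,3^m|R|\,|Y|}{(4B+1)^m}<\frac{|R|}{4Q}.$$
Hence the event $\mathcal E$ that $X_R\le|R|/2$ for all $R$ has probability greater than $1/2$.

Condition on $p$. Fix $y\in U$, and let $R$ be the box associated with $y-p$. Consider a step $j$ at which $g_j$ is drawn from $R$. Any row $u$ matched earlier has $u+g_i\in Y$ for some $i<j$. So if the terms of $X_R$ with index below $j$ sum to at most $|R|/2$, then at most $|R|/2$ rows of $p+R^+$ are already matched.

The row $y-g_j$ is uniform on $|R|$ elements of $p+R^+$. In this situation an unmatched $y$ therefore becomes matched with conditional probability at least $1/2$. There are $\tau$ such steps, so
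$$\Pr[\mathcal E\text{ holds and }y\text{ is never matched}\mid p]\le2^{-\tau}.$$
Finally, $|U|\,2^{-\tau}\le B^m2^{-\tau}=1/2$. With positive probability, $\mathcal E$ holds and all of $U$ is matched. ■

To count codewords we use the Lang–Weil estimate [17]: an absolutely irreducible polynomial over $\mathbb F_q$ in $m$ variables has $q^{m-1}+O(q^{m-3/2})$ zeros in $\mathbb F_q^m$. The implied constant depends only on $m$ and the degree.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $2\times1$ protomatrix with binary cyclic expansions of unbounded length satisfying*
$$k\ge n^{1-\varepsilon}\qquad\text{and}\qquad d\ge n^{1-\varepsilon}.$$

*Proof:* Choose $m>1/\varepsilon$. Then choose $\ell$ so large that
$$\log_2D>(1-\varepsilon)\,m(\ell+4). \tag{9}$$
We break the rest of the proof into three parts.

Part 1: The code. Consider the polynomial
$$\Phi(x_0,\ldots,x_{m-1})=\sum_{g\in\mathcal G}c_g\prod_{j\in[m]}x_j^{g_j+B}.$$
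Since $m\ge2$, Bertini's theorem shows that $\Phi$ is absolutely irreducible for general $c$. So there is a nonzero polynomial $\Delta'$ over $\mathbb F_2$ such that $\Delta'(c)\ne0$ implies absolute irreducibility.

Let $q_0$ be a power of two exceeding the degree of $\Delta\Delta'$. Let $\pi$ rotate coordinates, so that $(\pi g)_{j+1}=g_j$ with indices modulo $m$. Consider the vectors $c$ over $\mathbb F_{q_0^m}$ with
$$c_{\pi g}=c_g^{q_0}\qquad(g\in\mathcal G). \tag{10}$$
They form an $\mathbb F_{q_0}$-space with a basis that is also a basis of $\mathbb F_{q_0^m}^{\mathcal G}$. Indeed, each orbit of $\pi$ contributes a nonsingular Moore matrix. In these coordinates $\Delta\Delta'$ is a nonzero polynomial of degree less than $q_0$. We can therefore fix $c$ satisfying (10) and $\Delta(c)\Delta'(c)\ne0$.

Take $P=q_0^m+1$, so that $F=\mathbb F_{q_0^{2m}}$ contains every $c_g$. For a large integer $s'\equiv1\pmod{2m}$, put
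$$q=q_0^{s'},\qquad N=q^m-1,\qquad\langle u\rangle=\sum_{j\in[m]}u_jq^j\quad(u\in\mathbb Z^m).$$
Since $N\equiv-2\pmod P$, the numbers $N$ and $P$ are coprime. We will use the following fact: if $u\ne0$ and all $|u_j|\le q-2$, then $0<|\langle u\rangle|<N$.

Fix binary polynomials $c_g(z)$ of degree less than $\deg\mu$ with $c_g(\theta)=c_g$. Apply Lemma 1 to
$$h(z,x)=\sum_{g\in\mathcal G}c_g(z)\,x^{\langle g\rangle}.$$
For large $q$ the exponents $\langle g\rangle$ are distinct modulo $N$. The protomatrix is then independent of $s'$, and $n=PN<Pq^m$.

Part 2: The dimension. The dimension $k_F$ is the number of roots of $h(\theta,x)$ in $\mathbb F_{q^m}^*$. These are the nonzero $\alpha$ with $\Phi(\alpha,\alpha^q,\ldots,\alpha^{q^{m-1}})=0$.

Write $\alpha$ in a basis over $\mathbb F_q$. This turns $\Phi$ into a polynomial in the $m$ coordinates of $\alpha$, by an invertible linear substitution, so the new polynomial is absolutely irreducible. Its coefficients lie in $\mathbb F_q$, because $c_g^q=c_{\pi g}$. The Lang–Weil estimate gives $k\ge q^{m-1}/2\ge n^{1-\varepsilon}$ for large $q$.

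Part 3: The distance. Let $v\in\mathcal C_F$ be nonzero, and let $V(u)$ be its symbol at position $-\langle u\rangle \bmod N$. By (1),
$$\sum_{g\in\mathcal G}c_g^{2^i}\,V(u+2^ig)=0\qquad\text{for all }u\text{ and }i\ge0 .$$
Because $\Delta$ has binary coefficients, it does not vanish at $(c_g^{2^i})$. Lemma 5 thus shows that whenever $V(u)\ne0$, there are at least $D$ points $y\in[-4B,4B]^m$ with $V(u+2^iy)\ne0$.

Put $A=16B=2^{\ell+4}$ and $\nu=\lfloor\log_Aq\rfloor$. Start at a point $u_0$ of the support, and apply the last statement successively at the scales $1,A,\ldots,A^{\nu-1}$. This gives at least $D^\nu$ sequences $(y_0,\ldots,y_{\nu-1})$ with
$$V\Big(u_0+\sum_{j\in[\nu]}A^jy_j\Big)\ne0 .$$
Different sequences give different points, since $8B<A$. Two such points differ by at most $8Bq/(A-1)\le q-2$ in each coordinate, so they give different positions modulo $N$.

Hence $d\ge D^\nu$. By (9), this exceeds $n^{1-\varepsilon}$ for large $q$. ■

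## V. A Min. Distance Bound for Any Number of Checks

We now show that the polynomial loss in rate is necessary. Trade-offs of this shape are known for geometrically local checks [18]. Here we assume neither locality nor a bound on the number of checks.

If all $L\times L$ minors of $\mathbf H(x)$ vanish, the determinant construction of [1][2] gives a light codeword. Otherwise a sparse minor annihilates the code, and we use it to pass to shorter codes.

Let $\Omega$ be the algebraic closure of $\mathbb F_2$. For an integer $W\ge1$, put
$$\eta=\frac1{6W^2\ln(5W)} .$$
The Diophantine step in the next lemma follows the method of Canetti *et al.* [19] and Kelley [20] for counting roots of sparse polynomials. We iterate it, and we allow repeated roots.

**Lemma 6.** *Let $\lambda\in\Omega^*$, and let $h\in\Omega[x]/\langle x^N-\lambda\rangle$ be nonzero of weight at most $W$. Then $G=\gcd(h,x^N-\lambda)$ is a possibly empty product of binomials $x^{N/M_i}-\lambda_i$, with $M_i\mid N$ and*
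$$\sum_iM_i^{\eta-1}<1. \tag{11}$$

*Proof:* After rescaling $x$ we may assume $\lambda=1$. Some cyclic gap between exponents of $h$ has length at least $N/W$. A shift of $h$ therefore has degree at most $(1-1/W)N$, and so does $G$.

For $M\mid N$, let $G_M$ be the least common multiple of those divisors of $G$ that are polynomials in $x^{N/M}$. It is itself such a polynomial. We claim that for every integer $A\ge1$ there is $M\mid N$ with
$$M\le A^W,\qquad\deg G-\deg G_M\le2N/A. \tag{12}$$

The degree of $G$ is the codimension of the ideal $\langle h\rangle$. The degree of $G_M$ is the largest codimension of an ideal that contains $h$ and is generated by a polynomial in $x^{N/M}$. Both are unchanged by shifts of $h$ and by substitutions $x\mapsto x^{e'}$ with $e'$ coprime to $N$.

By Dirichlet's theorem there is $1\le e\le A^W$ such that $ea/N$ is within $1/A$ of an integer for every exponent $a$ of $h$. Put $M=\gcd(e,N)$, and choose $e'\equiv e/M\pmod{N/M}$ coprime to $N$. Each $e'a$ then lies within $\nu=\lfloor N/(MA)\rfloor$ of a multiple of $N/M$. After substituting and shifting, we may assume
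$$h=\sum_{j=0}^{2\nu}x^jh_j(z),\qquad z=x^{N/M}.$$

Let $E(z)=\gcd(z^M-1,h_0,\ldots,h_{2\nu})$, and write $h=E(z)h'(x,z)$ and $z^M-1=E(z)E'(z)$. For each root $\zeta$ of $E'$, the polynomial $h'(x,\zeta)$ is nonzero of degree at most $2\nu$. So $\gcd(h',z-\zeta)$ has degree at most $2\nu$ in $x$. Counting the at most $M$ roots of $E'$ with multiplicity,
$$\deg G-\deg_xE=\deg_x\gcd(h',E')\le2\nu M\le2N/A .$$
Since $E$ divides $G_M$, this proves (12).

Apply (12) with $A_j=(25W^2)^{2^j}$ for $j=0,1,\ldots$. Let $M^{(j)}$ be the least common multiple of the first $j+1$ moduli obtained, and put $G^{(j)}=G_{M^{(j)}}$. Then:

- $M^{(0)}\le A_0^W$, and $M^{(j)}\le A_{j-1}^{4W}$ for $j\ge1$.
- $G^{(j-1)}$ divides $G^{(j)}$, and the quotient has degree at most $2N/A_{j-1}$.
- $G^{(j)}=G$ for all large $j$.

Factor $G^{(0)}$ into binomials of degree $N/M^{(0)}$, and each $G^{(j)}/G^{(j-1)}$ into binomials of degree $N/M^{(j)}$. We have $A_0^{W\eta}=e^{1/(3W)}\le1+1/(2W)$ and $4W\eta\le1/2$. The sum in (11) is therefore at most
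$$\Big(1-\frac1W\Big)\Big(1+\frac1{2W}\Big)+\sum_{j\ge0}2A_j^{-1/2}\ \le\ 1-\frac1{2W}-\frac1{2W^2}+\frac2{5W-1}\ <\ 1 .$$
This proves the lemma. ■

**Theorem 3.** *Let $\mathcal C$ be a binary QC code of index $L$, length $n=LN$ and dimension $k\ge1$. Suppose that it is defined by any number of parity checks, each of weight at most $w$, where $w\geq 1$. Then, with $W=w^L$,*
$$d\ \le\ w^{L-1}\Big(\frac nk\Big)^{6W^2\ln(5W)}. \tag{13}$$
*The same number bounds the distance after any puncturing that preserves the dimension.*

*Proof:* All cyclic shifts of a check are again checks. So $\mathcal C$ is the kernel of a polynomial matrix $\mathbf H$ with $L$ columns and at most $w$ terms in each row. Extending scalars to $\Omega$ changes neither $k$ nor $d$.

We prove, by induction on $N$, that every nonzero kernel of this kind over a ring $\Omega[x]/\langle x^N-\lambda\rangle$, $\lambda\neq0$, satisfies
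$$k\le LN\,(w^{L-1}/d)^\eta. \tag{14}$$

Case 1: $\mathbf H$ has no nonzero $L\times L$ minor. Let $j<L$ be the largest order of a nonzero minor, allowing $j=0$. Adjoin one further column to such a minor. The $j\times j$ minors of the resulting $j\times(j+1)$ submatrix form a nonzero vector, which we pad with zeros. It satisfies every row of $\mathbf H$, because all minors of order $j+1$ vanish.

Each term of this vector arises by choosing one term from each of $j$ rows. Its weight is therefore at most $w^j\le w^{L-1}$. Since $k\le LN$, (14) holds.

Case 2: Some $L\times L$ minor $h$ is nonzero. It has weight at most $W$, and multiplication by the adjugate matrix shows that $h\mathcal C=0$. So $\mathcal C$ is also annihilated by $G=\prod_ib_i$, where the $b_i=x^{N/M_i}-\lambda_i$ are the binomials of Lemma 6. By (11), every $M_i$ exceeds 1. The nullity of a product of operators is at most the sum of their nullities, so
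$$k\le\sum_ik_i,\qquad k_i=\dim\{\mathbf c\in\mathcal C:b_i\mathbf c=\mathbf 0\}.$$

A vector annihilated by $b_i$ has the form $\mathbf c=\mathbf c'\,(x^N-\lambda)/b_i$, where the entries of $\mathbf c'$ have degree less than $N/M_i$. Its weight is $M_i$ times that of $\mathbf c'$. It lies in $\mathcal C$ exactly when $\mathbf H\mathbf c'^T\equiv\mathbf 0\pmod{b_i}$.

Reduction modulo $b_i$ does not increase row weights. The vectors $\mathbf c'$ thus form a code of the same kind, with circulant size $N/M_i$, dimension $k_i$ and distance at least $d/M_i$. By induction and (11),
$$k\le\sum_i\frac{LN}{M_i}\Big(\frac{w^{L-1}M_i}{d}\Big)^\eta\le LN\Big(\frac{w^{L-1}}d\Big)^\eta .$$
When $N=1$ this case cannot occur, since $h$ would be a unit.

This proves (14), and hence (13). A puncturing that preserves the dimension sends nonzero codewords to nonzero words of no greater weight. ■

As an example, take the AR4JA codes of [1] with a fixed first expansion step. Adding any number of QC check rows of bounded weight cannot make their distance grow unless the rate tends to zero. For cyclic codes of bounded check weight, constant rate forces bounded distance, whereas [7] excludes linear distance.

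## VI. Conclusion

A fixed protograph and cyclic symmetry do not by themselves prevent linear minimum distance. What they prevent is growing distance at a rate bounded away from zero. Table I summarizes the results.

TABLE I
QC EXPANSIONS OF A FIXED PROTOMATRIX, AS $n\to\infty$

| **Dimension** | **Distance** | **Attained by some protomatrix?** |
|---|---|---|
| $\Omega(n)$ | unbounded | No (Theorem 3) |
| $n^{1-o(1)}$ | $n^c$, any $c>0$ | No (Theorem 3) |
| $n^{1-\varepsilon}$ | $n^{1-\varepsilon}$ | Yes, for every $\varepsilon>0$ (Theorem 2) |
| $n^c$, some $c=c(\varepsilon)>0$ | $(\frac12-\varepsilon)n$ | Yes, for every $\varepsilon>0$ (Theorem 1) |

One case remains open. At linear distance we obtain dimension $n^c$ only for small $c$, and Theorem 3 bounds the exponent away from 1 only for each fixed protomatrix. We do not know whether larger protomatrices can combine linear distance with dimension $n^{1-\varepsilon}$ for every $\varepsilon>0$.
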